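# One Number Completes a Rigid Graph Representation of Molecules

Claude

*Autonomous unpublished manuscript*

## Abstract

The spherical convex hull (SCHull) graph of a generic cloud of $m$ atoms has $3m-6$ edges, exactly as many as the cloud has degrees of freedom. Its known separation guarantee uses $4m-6$ attributes besides the edge lengths: a dihedral angle on each edge and a distance to the center on each node. We ask how many of these are needed. Edge lengths alone can leave $2^{m-4}$ non-congruent clouds with the same SCHull graph. However, *any one* of the other attributes determines a generic cloud, and so does the radius of gyration. This rests on a general theorem about rigid graphs in every dimension $d\ge3$. For almost every cloud, any realization with the same edge lengths and the same total pair energy has the same distance on every interacting pair. The potentials can be arbitrary prescribed real-analytic functions. We deduce an exact characterization of when edge lengths and one pair energy determine almost every cloud.

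## 1 Introduction

Graph neural networks (GNNs) for molecules often see the atoms only through distances along the edges of a sparse graph. Such networks identify generic point clouds exactly when the graph is *globally* rigid (Sverdlov & Dym, 2025). This is much stronger than rigidity, which only says that finitely many shapes fit the edge lengths.

The SCHull graph of Wang et al. (2025) lies between the two notions. For a generic cloud it is a triangulated sphere, so it is rigid. It has no redundant edge, so on five or more nodes it is not globally rigid (Hendrickson, 1992). Wang et al. obtain uniqueness by adding $3m-6$ dihedral angles and $m$ distances to the center. These $4m-6$ real numbers serve to choose from a finite list, which suggests the following question:

> *How much must be added to the edge lengths of a SCHull graph to determine the cloud?*

A randomly chosen invariant separates a finite list. A prescribed invariant need not, because the shapes on the list are algebraically related and may share its value identically. For instance, all the clouds in Proposition 3.2 share an ordinary dihedral angle. The difficulty is to exclude such identities without a description of the other realizations.

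### 1.1 Our Contributions

We show that one number is necessary and sufficient, and that there is great freedom in choosing it.

- Edge lengths can leave $2^{m-4}$ candidates, even among clouds with the same SCHull graph; see Proposition 3.2.
- On any rigid graph, a sum of analytic pair potentials almost surely determines every distance on which it depends; see Theorem 3.8. Examples include the Coulomb and Lennard-Jones energies.
- Any single node attribute or dihedral attribute of SCHull completes the edge lengths of any rigid graph in $\mathbb R^3$; see Theorem 3.9. For SCHull this reduces the data from $7m-12$ numbers to $3m-5$.
- No single analytic invariant completes a non-rigid graph; see Proposition 3.11.

### 1.2 Organization

Section 2 fixes notation and reviews earlier results. Section 3 presents the ambiguous examples, the main lemmas, the separation theorems, and their converse. Further related work and the longer proofs appear in the appendix.

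## 2 Background and Some Related Works

**Point clouds and invariants.** Throughout, $d\ge3$, $m\ge d+2$, and $N=dm-\binom{d+1}{2}$. A *cloud* is a tuple $X=(x_1,\dots,x_m)$ of points of $\mathbb R^d$. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Put $q_{ij}(X)=\|x_i-x_j\|^2$. Two clouds are *congruent* if all $q_{ij}$ agree, and *isomorphic* if they are congruent after relabeling.

An *invariant* is a real function of clouds that is unchanged by congruence. It is *analytic* if it is defined and real-analytic on all clouds with distinct points. It is *$\mathbb Q$-semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities with rational coefficients. A *pair energy* is an invariant
$$\Phi(X)=\sum_{i<j}\varphi_{ij}\big(q_{ij}(X)\big),\tag{1}$$
where each $\varphi_{ij}:(0,\infty)\to\mathbb R$ is real-analytic. Its *interaction graph* $H_\Phi$ consists of the pairs for which $\varphi_{ij}$ is not constant.

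**SCHull graphs.** Let $d=3$, and set
$$\bar x=\frac1m\sum_i x_i,\qquad r_i=\|x_i-\bar x\|,\qquad u_i=\frac{x_i-\bar x}{r_i}.$$
The *SCHull graph* is the edge graph of $\operatorname{Conv}\{u_1,\dots,u_m\}$. Its node attributes are the $r_i$.

For distinct indices $i,j,k,l$, let $\tau_{ij;kl}$ be the angle between the two half-planes that are bounded by the line $u_iu_j$ and contain $u_k$ and $u_l$. If $ijk$ and $ijl$ are faces of the hull, this is the dihedral attribute of the edge $ij$. The *radius of gyration* $R$ is defined by $R^2=\frac1m\sum_i r_i^2$. Expanding squares gives
$$R^2=\frac1{m^2}\sum_{i<j}q_{ij},\qquad r_k^2=\frac1m\sum_{j\ne k}q_{kj}-\frac1{m^2}\sum_{i<j}q_{ij}.\tag{2}$$

**Rigidity and global rigidity.** Two clouds are *$G$-equivalent* if $q_{ij}$ agrees on every edge of the graph $G$. The graph is *rigid* in $\mathbb R^d$ if the Jacobian of $(q_{ij})_{ij\in G}$ has rank $N$ at generic clouds (Asimow & Roth, 1978). It is *globally rigid* if every cloud that is $G$-equivalent to a generic cloud is congruent to it. We use two known results.

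**Theorem 2.1** (Dehn, 1916; Gluck, 1975). *The graph of a simplicial convex 3-polytope is rigid in $\mathbb R^3$.*

**Theorem 2.2** (Connelly, 2005; Gortler et al., 2010). *If $G$ is not globally rigid in $\mathbb R^d$, then every generic cloud is $G$-equivalent to a cloud not congruent to it.*

**Message-passing GNNs.** A GNN is *maximally expressive* if its aggregation, update, and readout maps are injective. Suppose it has depth one, constant node features, and lengths as edge attributes. Its output then encodes the multiset, over all nodes, of the multisets of incident edge lengths.

**Existing ways to complete edge lengths.** Theorem 3.6 of Wang et al. (2025) uses all the attributes above, and their Theorem F.1 omits the $r_i$. Another option is to add edges. Jordán & Tanigawa (2019) showed that a triangulated sphere with at least one added edge is globally rigid if the resulting graph is 4-connected. In particular, every node of degree three must receive a new edge. Table 1 compares these results with ours.

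Table 1: Data that determine a generic cloud in $\mathbb R^3$.

| Result | Graph | Added to the edge lengths |
|---|---|---|
| Sverdlov & Dym (2025) | globally rigid | nothing |
| Jordán & Tanigawa (2019) | triangulated sphere | edges giving 4-connectivity |
| Wang et al. (2025), Theorem 3.6 | SCHull | $4m-6$ attributes |
| Wang et al. (2025), Theorem F.1 | SCHull | $3m-6$ attributes |
| Theorem 3.9 below | any rigid graph | any one attribute |

## 3 Main Results

### 3.1 Ambiguity of Edge Lengths on SCHull Graphs

**Lemma 3.1.** *The SCHull graph of a generic cloud is the graph of a simplicial polytope. Hence it has $3m-6$ edges and is rigid.*

Failure of global rigidity does not by itself make the representation ambiguous, since the other realizations might have different SCHull graphs. The next result shows that they need not.

**Proposition 3.2.** *For every $m\ge5$ there is a nonempty open set of clouds in $\mathbb R^3$ in which every generic cloud is one of $2^{m-4}$ pairwise non-congruent clouds with the same SCHull graph and the same edge lengths.*

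### 3.2 Persistent Coincidences

For two clouds $X,Y$, write $\Delta_{ij}=q_{ij}(X)-q_{ij}(Y)$.

**Definition 3.3** (Persistence). An invariant $h$ *persists* at $(X,Y)$ if $h(X')=h(Y')$ for every pair $(X',Y')$ sufficiently near $(X,Y)$ such that
$$q_{ij}(X')=q_{ij}(Y')\quad\text{whenever }\Delta_{ij}=0.\tag{3}$$

Persistence is unaffected by applying separate rigid motions to $X$ and $Y$. On a rigid graph, a coincidence at a typical cloud must persist.

**Lemma 3.4.** *Let $G$ be rigid, let $X$ be generic, and let $Y$ be $G$-equivalent to $X$.*

1. *The points of $Y$ are distinct.*
2. *If $h$ is a $\mathbb Q$-semialgebraic invariant and $h(X)=h(Y)$, then $h$ persists at $(X,Y)$.*
3. *The same holds for an analytic invariant $h$, provided $X$ lies outside a null set depending only on $G$ and $h$.*

To exploit persistence, we regard the pair as a single cloud $z_i=(x_i,y_i)$ in $\mathbb R^{2d}$ with the indefinite form
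$$[(x,y),(x',y')]=x\cdot x'-y\cdot y',\qquad [z]=[z,z].$$
Then $\Delta_{ij}=[z_i-z_j]$. Conformal maps of this form preserve the relation $\Delta_{ij}=0$, so they produce pairs satisfying (3), whatever the graph is. Each of the next three lemmas continues a persistent identity analytically along such maps.

**Lemma 3.5.** *Let $X$ be generic, let $p\ge1$ be an integer, and let $c_{ij}\in\mathbb R$. If $\sum_{i<j}c_{ij}q_{ij}^p$ persists at $(X,Y)$, then $c_{ij}\Delta_{ij}=0$ for all $i<j$.*

**Lemma 3.6.** *Let $X$ be generic and let $Y$ have distinct points. If a pair energy $\Phi$ persists at $(X,Y)$, then $\Delta_{ij}=0$ for all $ij\in H_\Phi$.*

**Lemma 3.7.** *Let $d=3$ and let $X$ be generic. If $\tau_{ij;kl}$ persists at $(X,Y)$, then $r_k(X)=r_k(Y)$.*

### 3.3 Separation by One Number and Its Role in GNNs

**Theorem 3.8.** *Let $G$ be rigid in $\mathbb R^d$ and let $\Phi$ be a pair energy. For almost every $X$, every cloud $Y$ that is $G$-equivalent to $X$ and has $\Phi(Y)=\Phi(X)$ satisfies*
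$$\|y_i-y_j\|=\|x_i-x_j\|\quad\text{for all }ij\in H_\Phi.$$
*In particular, if no potential is constant, then $Y$ is congruent to $X$. When $\Phi$ is $\mathbb Q$-semialgebraic, these conclusions hold for every generic $X$.*

*Proof.* By Lemma 3.4, $Y$ has distinct points and $\Phi$ persists at $(X,Y)$. Apply Lemma 3.6. $\square$

**Theorem 3.9.** *Let $X$ be a generic cloud in $\mathbb R^3$, and let $G$ be its SCHull graph or any other rigid graph on its nodes. Let $h$ be any one of the invariants $R$, $r_k$, $\tau_{ij;kl}$. Then every cloud $Y$ that is $G$-equivalent to $X$ and has $h(Y)=h(X)$ is congruent to $X$.*

*Proof.* By (2), $R^2$ and $r_k^2$ are linear in the $q_{ij}$, and all their coefficients are nonzero rationals. Theorem 3.8 therefore covers $R$ and $r_k$. The invariant $\cos\tau_{ij;kl}$ is $\mathbb Q$-semialgebraic, so if it agrees at $X$ and $Y$, it persists. Lemma 3.7 then gives $r_k(X)=r_k(Y)$, which is the previous case. $\square$

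**Corollary 3.10.** *Let $F$ be a maximally expressive depth-one GNN applied to SCHull graphs carrying only edge lengths. Then $(F,R)$ distinguishes each generic cloud from every non-isomorphic cloud whose SCHull graph is defined. For every $m\ge5$, $F$ alone does not.*

*Proof.* Suppose $F$ agrees on a generic $X$ and on $Y$. Relabel $Y$ so that corresponding nodes have the same multisets of incident lengths. As in Sverdlov & Dym (2025), each length occurs at exactly two nodes, so these are joined by an edge of that length in both graphs. Hence the graphs coincide and the clouds are equivalent. If $R$ also agrees, Theorem 3.9 gives congruence.

For the last claim, take a generic $X$ from Proposition 3.2 and one of its companions $Y$. Then $F$ agrees on them. Theorem 3.9 gives $R(X)\ne R(Y)$, so they are not isomorphic. $\square$

### 3.4 Necessity of Rigidity

**Proposition 3.11.** *Suppose $G$ is not rigid in $\mathbb R^d$, and let $h$ be an analytic invariant. Then almost every $X$ is $G$-equivalent to a non-congruent cloud $Y$ with $h(Y)=h(X)$.*

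**Corollary 3.12.** *The edge lengths of $G$ and the value of a pair energy $\Phi$ determine almost every cloud up to congruence if and only if $G$ is rigid and $G\cup H_\Phi$ is globally rigid.*

*Proof.* Sufficiency follows from Theorem 3.8, and rigidity is necessary by Proposition 3.11. Suppose $G$ is rigid but $G\cup H_\Phi$ is not globally rigid. For generic $X$, Theorem 2.2 gives a non-congruent $(G\cup H_\Phi)$-equivalent cloud. Its points are distinct by Lemma 3.4, and it has the same energy. $\square$

### 3.5 Some Further Discussions

A single dihedral attribute suffices because SCHull measures it on the projected hull. The projection is taken from the center, so the angle depends on every atom. The clouds constructed for Proposition 3.2 illustrate this. They share their first four points, and hence the ordinary dihedral angle at the edge $14$. Yet the attribute $\tau_{14;23}$ of that edge distinguishes the given cloud from all its companions.

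Our results concern exact values at generic, or almost all, clouds. They give neither an efficient reconstruction algorithm nor a stability bound. Indeed, among $2^{m-4}$ angles in $[0,\pi]$, two must be exponentially close. Redundant attributes may therefore still help a trained network, and we make no empirical claim.

## 4 Concluding Remarks

The edge lengths of a SCHull graph fall one number short of determining a generic cloud, and any of its other attributes supplies that number. More generally, once a rigid graph is known, any set of further distances can be pooled into one pair energy with no loss of identifiability, outside a null set. A natural next question is which prescribed lists of $k+1$ energies complete a graph with $k$ degrees of freedom.

## A Additional Related Works

**Separating invariants.** The multiset of all distances determines a generic cloud (Boutin & Kemper, 2004). Dym & Gortler (2025) and Amir et al. (2023) obtain small separating families by choosing parameters at random. In Theorem 3.8 the potentials are fixed in advance. Keresztély et al. (2026) study distances to the barycenter as features of high body order. Dym et al. (2026) separate all three-dimensional clouds using equivariant messages on the complete graph.

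**Origins of the techniques.** Turning one equivalent pair into another by fractional maps goes back to Pogorelov (1973). The deformation (4) is a form of this device, combined with the projective invariance of infinitesimal flexes; see Saliola & Whiteley (2007) and Connelly & Whiteley (2010). Passing from a generic pair to nearby pairs follows Connelly (2005). The circle argument in Proposition 3.11 is that of Hendrickson (1992).

## B Missing Proofs and Additional Details

We repeatedly use one fact: a $\mathbb Q$-semialgebraic set that contains a point with algebraically independent coordinates contains a neighborhood of that point. This holds because no nonzero defining polynomial vanishes there.

*Proof of Lemma 3.1.* Coplanarity of four given directions $u_i$ is the vanishing of an analytic $\mathbb Q$-semialgebraic function. Its domain, the set of clouds with all $r_i>0$, is connected. Since $m\ge5$, the four directions can be in general position, so the function is not identically zero. Its zero set thus has empty interior and contains no generic cloud.

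Hence the $u_i$ are distinct and no four are coplanar. They lie on a sphere, so all are vertices of their hull, which is simplicial. Euler's formula and Theorem 2.1 finish the proof. $\square$

*Proof of Proposition 3.2.* **Step 1: Choose the directions.** Let $u_1,\dots,u_4$ be a regular tetrahedron inscribed in the unit sphere, and put $u_5=-u_4$. This point lies strictly beyond the face $123$ and strictly beneath the other faces. It therefore has degree three in the new hull.

Suppose $u_l$ has degree three in $\operatorname{Conv}\{u_1,\dots,u_l\}$, and let $\nu_1,\nu_2,\nu_3$ be the outer normals of its faces. The tangent plane of the sphere at $u_l$ meets the hull only at $u_l$. So $u_l$ is a strictly positive combination of the basis $\nu_1,\nu_2,\nu_3$. Consequently some $w\perp u_l$ satisfies
$$\nu_1\cdot w>0,\qquad\nu_2\cdot w<0,\qquad\nu_3\cdot w<0.$$
Obtain $u_{l+1}$ by moving slightly along the sphere from $u_l$ in direction $w$. It lies strictly beyond one face and strictly beneath all the others, so it too has degree three.

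The final hull is simplicial and has the origin in its interior. Each node $l\ge5$ was attached to a triangle of earlier nodes, its *parents*. Node $4$ is never a parent. With small steps, all $u_l$ with $l\ge5$ lie inside the cone spanned by $u_1,u_2,u_3$.

**Step 2: Choose the radii.** On the cone where $\xi\cdot u_1,\ \xi\cdot u_2,\ \xi\cdot u_3>0$, consider
$$\xi\longmapsto\xi\cdot u_4+\sum_{l\ne4}\log(\xi\cdot u_l).$$
Since $u_4=-(u_1+u_2+u_3)$, this tends to $-\infty$ at the boundary and at infinity. At a maximizer $\xi$, set $x_4^0=u_4$ and $x_l^0=u_l/(\xi\cdot u_l)$ for $l\neq 4$.

The critical point equation says $\sum_lx_l^0=0$. Thus the SCHull graph of $X^0$ is the graph $G$ from Step 1. Since the hull is simplicial, all nearby clouds also have SCHull graph $G$. All points but $x_4^0$ lie in the plane $\xi\cdot x=1$. No parent triangle is collinear, because its three directions are linearly independent.

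**Step 3: Reflect.** For $X$ near $X^0$, put $y_l=x_l$ for $l\le4$. For $l=5,\dots,m$ in turn, with parents $a,b,c$, place $y_l$ at either position that makes $(y_a,y_b,y_c,y_l)$ congruent to $(x_a,x_b,x_c,x_l)$.

Each sequence of choices of side gives a $G$-equivalent cloud that depends continuously on $X$ and equals $X^0$ when $X=X^0$. So for $X$ close enough to $X^0$, all these clouds have SCHull graph $G$. For generic $X$, the two positions differ at each step. The resulting $2^{m-4}$ distinct clouds share four affinely independent points, so no two are congruent. $\square$

*Proof of Lemma 3.4.* Call a cloud *standard* if $x_1=0$ and $x_{s+1}$ lies in the span of the first $s$ coordinate vectors for $1\le s<d$. The standard clouds form a space $\mathbb R^N$, and every cloud is congruent to one. Choose $N$ edges of $G$ with generically independent gradients. Their squared lengths define a polynomial map $f:\mathbb R^N\to\mathbb R^N$ over $\mathbb Q$ with algebraically independent components.

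Let $\xi,\eta$ be standard positions of $X,Y$. The vector $f(\xi)=f(\eta)$ has algebraically independent coordinates. Comparing transcendence degrees, so do $\xi$ and $\eta$. This proves part 1. It also shows that $\det Df(\eta)\ne0$ and that the first $d$ points of each cloud are affinely independent.

Choose open boxes $B\ni\xi$ and $B'\ni\eta$ with rational corners, consisting of clouds with distinct points, such that $f|_{B'}$ is a diffeomorphism onto its image and $f(B)\subset f(B')$. The map
$$T=(f|_{B'})^{-1}\circ f:B\to B'$$
is analytic and $\mathbb Q$-semialgebraic. By Gram–Schmidt, small rigid motions bring each $G$-equivalent pair near $(\xi,\eta)$ to the form $(\xi',T\xi')$. Pairs satisfying (3) are $G$-equivalent. Therefore $h$ persists as soon as $h=h\circ T$ near $\xi$.

For part 2, the set where $h=h\circ T$ is $\mathbb Q$-semialgebraic and contains $\xi$, so it contains a neighborhood of $\xi$.

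For part 3, there are countably many pairs $(B,B')$ of the above kind. For each, the analytic function $h-h\circ T$ either vanishes identically or has a null zero set. Exclude all clouds congruent to a point of one of these null zero sets. They form a null set, being the image of a null set under the smooth map $\mathrm E(d)\times\mathbb R^N\to\mathbb R^{dm}$ between manifolds of equal dimension, where $\mathrm E(d)$ is the group of rigid motions. $\square$

*Proof of Lemma 3.5.* For a vector $n$ with $[n]=0$, define
$$z_i(t)=\frac{z_i+t[z_i]\,n}{\lambda_i},\qquad\lambda_i=1+2t[z_i,n].\tag{4}$$
Direct expansion gives $[z_i(t)]=[z_i]/\lambda_i$ and
$$\lambda_i\lambda_j[z_i(t),z_j(t)]=[z_i,z_j]+t[z_i][z_j,n]+t[z_j][z_i,n].$$
Hence the corresponding pair $(X(t),Y(t))$ satisfies
$$\Delta_{ij}(t)=\frac{\Delta_{ij}}{\lambda_i\lambda_j}.\tag{5}$$
Let $h=\sum c_{ij}q_{ij}^p$. By (5) and persistence, $h(X(t))-h(Y(t))$ vanishes for small $t$. It is rational in $t$, so it vanishes identically.

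Suppose $\Delta_{12}\ne0$; we show $c_{12}=0$. Translate both clouds so that $z_1=0$. Then $[z_2]=\Delta_{12}$, and the hyperplane $P=z_2^\perp$ has signature $(d-1,d)$ or $(d,d-1)$.

For $l\ge3$, the vector $z_l$ is not a multiple of $z_2$, because $x_1,x_2,x_l$ are not collinear. So $[z_l,\cdot\,]$ is nonzero on $P$. The nonzero null vectors of $P$ span $P$ and form a connected analytic manifold, a cone over $S^{d-1}\times S^{d-2}$. We can therefore choose a null vector $n=(a,b)\in P$ with $[z_l,n]\ne0$ for all $l\ge3$. Normalize it so that $\|a\|=\|b\|=1$.

Now $\lambda_1=\lambda_2=1$, $z_1(t)=0$, and $z_2(t)=z_2+t\Delta_{12}n$. For $l\ge3$, as $t\to\infty$, the point $z_l(t)$ stays bounded and $1/\lambda_l=O(1/t)$. All squared distances are $O(t^2)$. The pair $ij$ contributes
$$c_{ij}\frac{\Delta_{ij}}{\lambda_i\lambda_j}\sum_{s=0}^{p-1}q_{ij}(X(t))^s\,q_{ij}(Y(t))^{p-1-s}$$
to $h(X(t))-h(Y(t))$. This is $O(t^{2p-3})$ unless $ij=12$. Dividing the total by $t^{2p-2}$ and letting $t\to\infty$ gives $p\,c_{12}\Delta_{12}^{2p-1}=0$. $\square$

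*Proof of Lemma 3.6.* For a pair $e=ij$, write $x_e=x_i-x_j$, $y_e=y_i-y_j$, $q_e=\|x_e\|^2$, and $q'_e=\|y_e\|^2$. The vectors $x_e$ are pairwise non-parallel, and all $y_e$ are nonzero.

**Step 1: Complexify.** Let $A$ lie in the Lie algebra of $\mathrm O(d,d)$, the group preserving $[\cdot,\cdot]$. The points $\sqrt s\,\exp(A)z_i$ satisfy (3). So the energies of their two component clouds agree for $s$ near $1$ and $A$ near $0$.

Extend the dot product complex-bilinearly, and extend each $\varphi_e$ holomorphically near $q_e$ and $q'_e$. The energy difference is then holomorphic in $A$ near $0$ in the complexified Lie algebra. It vanishes for real $A$, hence also for complex $A$.

Take $a,b\in\mathbb C^d$ with $a\cdot a=b\cdot b=0$, and put
$$A(x,y)=t\big((y\cdot b)a,\ (x\cdot a)b\big).$$
This map is skew for $[\cdot,\cdot]$ and satisfies $A^2=0$. Thus $\exp A=I+A$ adds $2t(x_e\cdot a)(y_e\cdot b)$ to both $q_e$ and $q'_e$. Differentiating $p$ times at $t=0$ gives
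$$\sum_e\Big(\varphi_e^{(p)}(sq_e)-\varphi_e^{(p)}(sq'_e)\Big)(x_e\cdot a)^p(y_e\cdot b)^p=0.\tag{6}$$

**Step 2: Isolate the terms.** Fix $b=w+\sqrt{-1}\,w'$, where $w,w'$ are real orthonormal vectors and $w\cdot y_e\ne0$ for all $e$. Let $v_e=x_e/\|x_e\|$. Since $d\ge3$, for each $e$ there is a unit vector $w_e\perp v_e$ such that $\operatorname{span}(v_e,w_e)$ contains no other $v_{e'}$.

Put $a_e=v_e+\sqrt{-1}\,w_e$. Then $a_e\cdot a_e=0$, $v_e\cdot a_e=1$, and $|v_{e'}\cdot a_e|<1$ for $e'\ne e$. So the matrix with entries $(v_{e'}\cdot a_e)^p$ tends to the identity as $p\to\infty$. It is invertible for all $p$ beyond some $p_0$. Applying (6) to all the $a_e$ yields
$$\varphi_e^{(p)}(sq_e)=\varphi_e^{(p)}(sq'_e)\quad\text{for all }e,\ \ p\ge p_0,\ \ s\text{ near }1.$$
Differentiate this at $s=1$ and compare with the same identity for $p+1$. The result is $\Delta_e\,\varphi_e^{(p+1)}(q_e)=0$ for all $p\ge p_0$. Hence $\varphi_e$ is a polynomial whenever $\Delta_e\ne0$.

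**Step 3: Separate the degrees.** Terms with $\Delta_e=0$ agree on all pairs satisfying (3). Removing them leaves a persistent polynomial energy $\sum_ph_p$, where
$$h_p=\sum_{e:\,\Delta_e\ne0}c_{e,p}\,q_e^p.$$
Scaling both clouds by $\sqrt s$ preserves (3) and multiplies $h_p$ by $s^p$. Therefore each $h_p$ persists. By Lemma 3.5, $c_{e,p}=0$ for $p\ge1$. So $\varphi_e$ is constant whenever $\Delta_e\ne0$. $\square$

*Proof of Lemma 3.7.* Center both clouds at the origin and let $S=\{i,j,k,l\}$. Any three of the vectors $x_a$, $a\in S$, are linearly independent, so the same holds for the $z_a$. We must prove $[z_k]=0$.

Let $\Gamma$ be the identity component of $\mathrm O(3,3)$. For $g\in\Gamma$, write $gz_a=(x_a(g),y_a(g))$. The clouds $X(g),Y(g)$ are centered and satisfy (3).

**Step 1: Continue the identity.** Put $L=g^{-1}(0\times\mathbb R^3)$. The two components of $z\mapsto gz$ have kernels $L$ and $L^\perp$. The group $\Gamma$ acts transitively on the negative definite 3-planes, which form a connected open subset of the Grassmannian $\mathrm{Gr}(3,6)$. Thus $g\mapsto L$ is a submersion onto this set.

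Call $g$ *regular* if the $x_a(g)$, $a\in S$, are pairwise independent, and so are the $y_a(g)$. This fails exactly when $L$ or $L^\perp$ has nonzero intersection with one of the six planes $P_{ab}=\operatorname{span}(z_a,z_b)$. Each such condition defines a subvariety of dimension $7$ in the 9-dimensional Grassmannian. The regular elements therefore form a connected, dense, open subset of $\Gamma$.

On this subset, $\cos\tau_{ij;kl}$ of either cloud is analytic in $g$. Persistence and analytic continuation give
$$\tau_{ij;kl}(X(g))=\tau_{ij;kl}(Y(g))\quad\text{for all regular }g.\tag{7}$$

**Step 2: Move one point to the center.** Suppose $[z_k]\neq0$. The remaining argument uses only (7) and the independence of triples of the $z_a$, so we may exchange $X$ and $Y$ and assume $[z_k]<0$.

Consider negative definite 3-planes $L$ containing $z_k$. The space $L^\perp$ ranges over a nonempty open set of 3-planes in the 5-space $z_k^\perp$. A general choice meets every $P_{ab}$ only in $0$. Likewise, $L/\mathbb Rz_k$ ranges over an open set of 2-planes in the 5-space $\mathbb R^6/\mathbb Rz_k$. The images of $P_{ij},P_{il},P_{jl}$ there are two-dimensional, and a general choice meets each only in $0$.

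We thus obtain $g_0\in\Gamma$ with $x_k(g_0)=0$, with the other three $x_a(g_0)$ pairwise independent, and with all four $y_a(g_0)$ pairwise independent.

**Step 3: Approach the center from different directions.** Let $v=y_k(g_0)$, and let $w$ be any unit vector not parallel to $x_i(g_0)$, $x_j(g_0)$ or $x_l(g_0)$. Set
$$A(x,y)=\big((y\cdot v)w,\ (x\cdot w)v\big),\qquad g_t=\exp(tA)g_0\in\Gamma.$$
Then $x_k(g_t)=t\|v\|^2w+O(t^2)$, so $g_t$ is regular for small $t>0$.

Let $t\downarrow0$ in (7). The right side tends to $\tau_{ij;kl}(Y(g_0))$, which does not depend on $w$. On the left, $u_i,u_j,u_l$ tend to three distinct points independent of $w$, while $u_k\to w$. Varying $w$ rotates its half-plane about the line $u_iu_j$, so the limiting angle is not constant. This contradiction proves $[z_k]=0$. $\square$

*Proof of Proposition 3.11.* Call a cloud *degenerate* if it has two equal points or lies in a hyperplane. The congruence classes of degenerate clouds have dimension at most $\max(N-d,\ N-m+d)\le N-2$. The other classes form a connected analytic manifold $M$ of dimension $N$. Let $f$ be the vector of squared edge lengths of $G$. Its rank on $M$ is at most $N-1$.

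If $(f,h)$ has maximal rank below $N$, the constant rank theorem gives a positive-dimensional fiber through almost every point, and we are done.

Otherwise, almost everywhere, $f$ has rank $N-1$ and $(f,h)$ has rank $N$. In this case $G$ is connected, since translating one component would give $d$ independent nontrivial motions. The congruence classes with given edge lengths therefore form a compact set.

Let $f_0$ consist of $N-1$ generically independent components of $f$. By Sard's theorem and the dimension bound above, for almost every $X$ the value $f_0(X)$ is regular and is attained by no degenerate cloud. So $f$ has constant rank $N-1$ near the fiber $f^{-1}(f(X))$, and this fiber is a compact one-dimensional submanifold of $M$.

The component through $X$ is a circle. Along it, $h$ has nonzero derivative at $X$. Hence $h$ takes the value $h(X)$ at a second point of the circle, which is the required class $Y$. $\square$
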